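# On the Undiscounted Limit of Monotone Dynamic Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study dynamic programming problems with a compact box of states, a compact action set, continuous rewards and weakly continuous transitions, as the discount factor tends to one. Suppose the value functions are non-decreasing in the state, and every ergodic stationary regime with positive mean reward has some slack. Then the normalized values converge at every state. No convexity, mixing or equicontinuity is assumed, and the limit may be discontinuous. If the primitives are also monotone, a single policy is nearly optimal from a given state for all high discount factors, all long horizons and the long-run average. Both results cover every monotone one-sector growth model in this framework, and multisector ones in which investment is productive. Consequences are drawn for deterministic optimal plans and for parametric continuity.

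## 1. Introduction

Dutta, Majumdar and Sundaram (1991), henceforth DMS, showed that monotonicity of the value function can do some of the work of equicontinuity in parametric dynamic programming. Their discount factors are bounded away from one, and they describe the passage to one as a complementary problem. This paper shows that monotonicity can replace equicontinuity in that problem too.

At a discount factor of one, the first question is whether a limit exists at all. The general theorems that give a limit also make it constant in the initial state, or at least continuous. A model with a poverty trap or a critical resource stock need have neither property.

We assume throughout that the states form a compact box in $\mathbb R^m$, that the action set is compact, that rewards are continuous, and that transitions are weakly continuous. Besides monotonicity we use one further hypothesis, Condition R. It says roughly that any stationary way of earning a positive reward leaves some room: either a strictly higher state can be reached without loss, or the same future could be had from a strictly lower state. Aggregate risk supplies such room, however small it is. So does the possibility of investing productively what is now consumed. The findings fall under three headings.

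A) ***Value Monotonicity:***

If the value functions are non-decreasing and Condition R holds, the normalized discounted and finite-horizon values converge, at every state, to a common lower-semicontinuous limit (Theorem 1). The limits of optimal occupation measures are mixtures of golden-rule regimes. Examples in section 3 show that neither hypothesis can be dropped.

B) ***Monotonicity of the Primitives:***

(i) ***Stochastic problems.*** If rewards and transitions are monotone and Condition R holds, the limit is also the value under the pathwise long-run average criterion. From each state, one policy is then nearly optimal for all high discount factors and all long horizons (Theorem 2). An exactly optimal policy need not exist.

(ii) ***Deterministic problems.*** Under a one-period form of Condition R, more is true at every state with a positive limit value. Convergence takes place at rate $1-\delta$, and every limit of discounted optimal plans is optimal over all horizons up to a bounded total loss (Theorem 3).

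C) ***Parametric Continuity:***

In a jointly continuous family satisfying the hypotheses in A), continuity of the value extends to $\delta=1$ at generic points when the parameter space is complete. For a scalar parameter that improves rewards and transitions, each initial state has only countably many exceptional values (Theorem 4).

Condition R is automatic in the one-sector growth model of DMS with a bounded stock. Theorems 1 and 2 therefore hold in that model whatever the nonconvexities and the distribution of shocks.

We close this section with the related literature. Dutta (1991) and Schäl (1993) assume that differences of discounted values across states stay bounded, which forces a constant limit. Nishimura and Stachurski (2007) verify such a bound by coupling. Renault (2011) and Renault and Venel (2017) allow a non-constant limit, under precompactness or nonexpansiveness conditions that yield uniform convergence. Cannarsa et al. (2023) characterize the uniform limit when it exists. Without uniform convergence, the discounted and finite-horizon limits can differ (Lehrer and Sorin, 1992).

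The closest result is that of Venel and Ziliotto (2016). They reach the conclusion of Theorem 2 when the finite-horizon values are equicontinuous and the long-run value is continuous. We take from them, and from Renault and Venel, the use of invariant occupation measures, excessive functions and the ergodic theorem. The new step is Lemma 3, which shows that slack makes the jumps of a monotone value function harmless.

Slack is a weak relative of the splitting conditions of Dubins and Freedman (1966) and Hopenhayn and Prescott (1992), but it permits many ergodic classes. Plans with bounded loss are the "good" programs of Gale (1967). Leizarowitz (1985) obtained them without convexity when any state can be reached from any other. Kamihigashi and Roy (2007) study patient optimal paths in the deterministic nonconvex one-sector model.

## 2. The Framework

Section 2.0 fixes notation, section 2.1 describes the problem, and section 2.2 defines slack. The standard results we use are stated in Appendix I.

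### 2.0 Definitions and Preliminaries

The state space is $S=[0,1]^m$; any compact box can be rescaled to it. We write $x\le y$ if $x_i\le y_i$ for all $i$, and $x\ll y$ if $x_i<y_i$ for all $i$. A probability $\lambda'$ on $S$ ***dominates*** $\lambda$ if $\int f\,d\lambda'\ge\int f\,d\lambda$ for every bounded non-decreasing Borel function $f$.

For a bounded function $w$, let $w^-$ be the largest lower-semicontinuous (lsc) function below $w$, and $w^+$ the smallest upper-semicontinuous (usc) function above it. If $w$ is non-decreasing, then $w^-(s)$ is the limit, as $\varepsilon\downarrow0$, of $w$ at the point with coordinates $\max\{s_i-\varepsilon,0\}$. So $w^-$ is non-decreasing. Moreover,
$$x\ll y\quad\Longrightarrow\quad w(x)\le w^-(y)\ \text{ and }\ w^+(x)\le w(y).\tag{1}$$

### 2.1 The Dynamic Programming Problem

The action set $A$ is a compact metric space, $r$ is the reward function, and $q$ is the law of motion. Two assumptions are maintained throughout.

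**Assumption 1.** *$r$ is continuous and $q$ is weakly continuous on $S\times A$.*

**Assumption 2.** *$|r|\le1$, and $\max_a r(s,a)\ge0$ for each $s$.*

Assumption 2 is a normalization: zero is a reward that can always be secured.

Policies may depend on the history and may use private randomization. With $r_t=r(s_t,a_t)$, define
$$v_\delta(s)=\sup_\pi E^\pi_s\,(1-\delta)\sum_{t\ge0}\delta^tr_t,\qquad v^T(s)=\sup_\pi E^\pi_s\,\frac1T\sum_{t<T}r_t,$$
$$g(s)=\sup_\pi E^\pi_s\,\liminf_T\frac1T\sum_{t<T}r_t.$$
Write $Pf(s,a)=\int f\,dq(\cdot|s,a)$. The discounted and finite-horizon problems have optimal policies. The function $v_\delta$ is continuous and satisfies (Maitra, 1968)
$$v_\delta(s)=\max_a\{(1-\delta)r(s,a)+\delta Pv_\delta(s,a)\}.\tag{2}$$

A bounded sequence $(b_t)$ with partial sums $B_k=\sum_{t<k}b_t$ satisfies
$$\sum_{t\ge0}\delta^tb_t=(1-\delta)\sum_{k\ge1}\delta^{k-1}B_k.\tag{3}$$
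This identity, Fatou's lemma and Assumption 2 give
$$0\le g\le\liminf_{\delta\to1}v_\delta,\qquad g\le\liminf_{T\to\infty}v^T.\tag{4}$$

A distribution $\lambda'$ is ***reachable*** from $\lambda$ if it is the law of $s_T$, for some $T\ge0$ and some policy, when $s_0$ has law $\lambda$. States are identified with point masses. A bounded Borel function $f$ is ***excessive*** if $Pf(s,a)\le f(s)$ for all $(s,a)$. In that case $f(s_t)$ is a supermartingale under every policy, so $\int f\,d\lambda'\le\int f\,d\lambda$ whenever $\lambda'$ is reachable from $\lambda$.

### 2.2 Stationary Regimes and Slack

A ***regime*** is a probability $\mu$ on $S\times A$ whose state marginal $\nu$ satisfies $\nu=\int q(\cdot|s,a)\,d\mu$. Its ***mean reward*** is $\gamma=\int r\,d\mu$.

Write $\mu=\nu(ds)\sigma(da|s)$. The policy $\sigma$, started from $\nu$, generates a stationary process. The regime is ***ergodic*** if that process is ergodic. By Theorem A, every regime is a mixture of ergodic regimes. An ergodic regime has two properties.

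(E1) Let $Y$ be the Borel set of states from which $\sigma$ earns average reward $\gamma$ almost surely. Then $\nu(Y)=1$.

(E2) Every excessive function $f$ is constant $\nu$-almost everywhere.

The first is the ergodic theorem. For the second, $f(s_t)$ converges almost surely, and its limit is shift-invariant and hence constant. By stationarity, $f(s_0)$ has the same law as this limit.

An ergodic regime is ***slack*** if at least one of the following holds.

(a) Some $\nu'$ reachable from $\nu$ dominates $\nu$, and $x\ll y$ for some $x\in\operatorname{supp}\nu$ and $y\in\operatorname{supp}\nu'$.

(b) For a set of pairs $(s,a)$ of positive $\mu$-measure, there are $x\ll s$ and $a'$ such that $q(\cdot|x,a')$ dominates $q(\cdot|s,a)$.

The choice $\nu'=\nu$ is allowed in (a). So a regime is slack as soon as its support contains two strictly ordered states.

**Condition R:** *Every ergodic regime with positive mean reward is slack.*

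There is a convenient one-period test. Call $(s,a)$ ***improvable*** if there is an action $a'$ such that $q(\cdot|s,a')$ dominates $q(\cdot|s,a)$, and $x\ll y$ for some $x\in\operatorname{supp}q(\cdot|s,a)$ and $y\in\operatorname{supp}q(\cdot|s,a')$. The case $a'=a$ describes a shock that moves all coordinates together. The case $a'\ne a$ describes productive saving.

**Condition I:** *Every regime with positive mean reward gives positive mass to the improvable pairs.*

**Lemma 1:** *Condition I implies Condition R.*

**Proof.** Dominance is a closed condition on $(s,a,a')$, and the condition on supports is open. The triples satisfying both therefore form a σ-compact set. By Theorem C, $a'$ can be chosen as a Borel function $\alpha(s,a)$ on the improvable pairs. Put $\alpha(s,a)=a$ elsewhere.

Given an ergodic regime with $\gamma>0$, let $\nu'=\int q(\cdot|s,\alpha(s,a))\,d\mu$. This distribution is reachable from $\nu$ and dominates it. For $\mu$-almost every pair, $\operatorname{supp}q(\cdot|s,a)\subset\operatorname{supp}\nu$ and $\operatorname{supp}q(\cdot|s,\alpha(s,a))\subset\operatorname{supp}\nu'$. Some such pair is improvable, which gives (a). □

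## 3. Three Examples

**Example 1: a discontinuous limit.** A stock $s\in[0,1]$ is divided into investment $x=as$ and consumption $s-x$, where $a\in[0,1]$. The reward is consumption, and the next stock is $F(x)=\min\{1,\theta x^2\}$ with $\theta>1$.

Total consumption up to date $T$ equals $s_0-s_T+\sum_{t<T}(F(x_t)-x_t)$. Net output $F(x)-x$ has maximum $1-\theta^{-1/2}$, and it is non-positive on the invariant interval $[0,1/\theta]$. From any $s>1/\theta$, pure accumulation reaches the stock 1 in finite time. Hence $v_\delta(s)\to1-\theta^{-1/2}$ if $s>1/\theta$, and $v_\delta(s)\to0$ otherwise. The family $(v_\delta)$ is not equicontinuous, and convergence is not uniform.

**Example 2: monotone primitives, but no limit.** There is one action, $S=[0,1]$, and $r(s)=s$. The next state is $se^X/(1-s+se^X)$. The shock $X$ equals $(-1)^kM_k$ with probability $2^{-k^2}$ for $k\ge1$, where $M_k=2^{k^4}$, and is zero otherwise. For $0<s<1$ the log-odds of the state thus follow a random walk with steps $X$.

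Let $T_k=2^{k^2+k}$. With probability tending to one, a step of size $M_k$ occurs before date $T_k/k$, since $2^{-k^2}T_k/k\to\infty$. A larger step occurs before date $kT_k$ with probability at most $k2^{-k}$. The smaller steps before that date total at most $kT_kM_{k-1}=o(M_k)$ in absolute value.

The discount factor $\delta_k=1-1/T_k$ puts weight tending to one on the dates between $T_k/k$ and $kT_k$. So for every $s\in(0,1)$, $v_{\delta_k}(s)$ tends to 1 along even $k$ and to 0 along odd $k$. Condition R fails because of a single regime, the point mass at $s=1$.

**Example 3: slack, but no limit.** Let the state be $(x,u)\in[0,2]\times[0,1]$, and let the reward $p$ be the point of $[0,1]$ nearest to $x-u$. The next state is $(p'+u',u')$. Here $p'$ is the successor of $p$ in Example 2, and $u'$ is an independent fair draw from $\{0,1\}$. Every pair is improvable, so Condition R holds. The values are those of Example 2 at $p$. They are not monotone in $(x,u)$, and for $0<p<1$ they do not converge.

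## 4. Value Monotonicity

The following condition is that of DMS, imposed at every discount factor.

**Condition M:** *For each $\delta<1$, $v_\delta$ is non-decreasing on $S$.*

The ***occupation measure*** of a policy at discount factor $\delta$ is the average of the laws of $(s_t,a_t)$ with weights $(1-\delta)\delta^t$.

**Theorem 1:** *Suppose Conditions M and R hold.*

*(i) For every $s$, $v_\delta(s)$ and $v^T(s)$ converge to the same limit $v(s)$. The function $v$ is non-decreasing, lsc and excessive, and $\sup_s[v_\delta(s)-v(s)]\to0$.*

*(ii) Fix $s$. Every weak limit point, as $\delta\to1$, of the occupation measures of $\delta$-optimal policies from $s$ is a regime with mean reward $v(s)$. It is a mixture of* ***golden-rule*** *regimes, that is, of ergodic regimes for which $v=\gamma$ holds $\nu$-almost everywhere.*

*(iii) If the state distribution of every ergodic regime has two points $x\ll y$ in its support, then $v$ is continuous and $v_\delta\to v$ uniformly.*

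The proof rests on two lemmas. The first does not use the order.

**Lemma 2:** *Let $h$ be lsc and excessive, with $\int h\,d\nu\ge\gamma$ for every ergodic regime. Then*
$$\limsup_{\delta\to1}\ \sup_s\,[v_\delta(s)-h(s)]\le0,\qquad\limsup_{T\to\infty}\ \sup_s\,[v^T(s)-h(s)]\le0.$$

**Proof.** Take $\delta_n\to1$ and any states $x_n$. Let $\mu_n$ be the occupation measure of a $\delta_n$-optimal policy from $x_n$. Passing to a subsequence, assume $\mu_n\to\mu$ weakly. For continuous $f$,
$$\int(Pf-f)\,d\mu_n=(1-\delta_n)\Big(\int Pf\,d\mu_n-f(x_n)\Big)\to0.$$
Since $Pf$ is continuous, $\mu$ is a regime.

Because $h$ is excessive, $\int h\,d\mu_n\le h(x_n)$. Because $r-h$ is usc,
$$\limsup_n\,[v_{\delta_n}(x_n)-h(x_n)]\le\limsup_n\int(r-h)\,d\mu_n\le\int(r-h)\,d\mu.$$
The last integral is non-positive on each ergodic component of $\mu$, and hence on $\mu$. For $v^T$, repeat the argument with equal weights on the first $T$ dates. □

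The natural candidate for $h$ is the lower limit of the values. That function earns enough on every regime, but it is not known to be lsc. Passing to its lsc envelope could lose value exactly where a regime sits. The next lemma shows that slack prevents this.

**Lemma 3:** *Suppose Condition R holds, and let $w:S\to[0,1]$ satisfy:*

*(W1) $w$ is non-decreasing;*

*(W2) $Pw^-(s,a)\le w(s)$ for all $(s,a)$;*

*(W3) for every ergodic regime, $w(x)\ge\gamma$ whenever some distribution reachable from $x$ dominates a probability carried by $Y$.*

*Then $h=w^-$ satisfies the hypotheses of Lemma 2.*

**Proof.** By weak continuity, $Pw^-(\cdot,a)$ is lsc. By (W2) it lies below $w$, and therefore below $w^-$. So $w^-$ is excessive.

Fix an ergodic regime. By (E2), $w^-$ equals a constant $c\ge0$ $\nu$-almost everywhere. We must show that $\gamma\le c$. We may assume $\gamma>0$, so that the regime is slack.

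Suppose (a) holds. The indicator of $\{w^-\ge c\}$ is non-decreasing and $\nu'$ dominates $\nu$, so $w^-\ge c$ holds $\nu'$-almost everywhere. Since $\nu'$ is reachable from $\nu$, we also have $\int w^-d\nu'\le c$. Hence $w^-=c$ holds $\nu'$-almost everywhere. The closed set $\{w^-\le c\}$ therefore contains $\operatorname{supp}\nu'$, and in particular $y$. The set $\{x':x'\ll y\}$ is a neighborhood of $x\in\operatorname{supp}\nu$, so it contains a point $x'\in Y$. By (W3) and (1),
$$\gamma\le w(x')\le w^-(y)\le c.$$

Suppose (b) holds. For $\mu$-almost every $(s,a)$ we have $w^-(s)=c$ and $q(Y|s,a)=1$. Choose such a pair for which $x$ and $a'$ exist as in (b). By (W3) and (1), $\gamma\le w(x)\le w^-(s)=c$. □

**Proof of Theorem 1.** Let $w=\liminf_{\delta\to1}v_\delta$. This function is Borel, since $v_\delta(s)$ is continuous in $\delta$ and rational discount factors suffice. Condition M gives (W1). By (2) and Fatou's lemma $w$ is excessive, which gives (W2).

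By (E1) and (4), $w\ge\gamma$ on $Y$. If $\lambda'$ is reachable from $x$ and dominates a probability $\lambda$ with $\lambda(Y)=1$, then
$$w(x)\ge\int w\,d\lambda'\ge\int w\,d\lambda\ge\gamma.$$
This is (W3).

Lemmas 2 and 3 now give
$$\limsup_{\delta\to1}v_\delta\le w^-\le w=\liminf_{\delta\to1}v_\delta.$$
So $v_\delta$ converges to $v=w=w^-$, and Lemma 2 gives the uniform upper bound. The convergence of $v^T$ and parts (ii) and (iii) are proved in Appendix II. □

## 5. Monotonicity in the Primitives

We now turn to policies. Subsection 5.1 treats the general case, and subsection 5.2 the deterministic one. Both use two further assumptions, which imply Condition M by value iteration.

**Assumption 3.** *$r(\cdot,a)$ is non-decreasing for each $a$.*

**Assumption 4.** *If $x\le s$, then $q(\cdot|s,a)$ dominates $q(\cdot|x,a)$ for each $a$.*

### 5.1 Stochastic Problems

**Theorem 2:** *Under Assumptions 3 and 4 and Condition R, $g=v$. Consequently, for each $s$ and $\eta>0$, one nonrandomized policy is $\eta$-optimal from $s$ for the criterion defining $g$, for all $\delta$ close enough to one, and for all $T$ large enough.*

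**Proof.** We first show that a policy at a lower state can be ***imitated*** from a higher one. For $x\le s$ and $a\in A$, Theorem B gives a coupling of $q(\cdot|x,a)$ and $q(\cdot|s,a)$ carried by $\{x'\le s'\}$. The correspondence of such couplings has compact graph. By Theorem C it has a Borel selection, with a Borel conditional law of $x'$ given $s'$.

Given a policy $\pi$ and $x_0\le s_0$, the decision maker keeps a fictitious state $x_t$. She applies $\pi$ to the fictitious history, observes $s_{t+1}$, and draws $x_{t+1}$ from this conditional law. The fictitious process then has the law that $\pi$ generates from $x_0$. At all dates $x_t\le s_t$, and so $r(s_t,a_t)\ge r(x_t,a_t)$.

We now apply Lemma 3 with $w=g$. Imitation gives (W1).

For (W2), let $y^n$ be $y$ rounded down to the grid of mesh $1/n$. From $s$, play $a$, observe $y$, and then imitate a nearly optimal policy for $y^n$. Only finitely many policies are involved, so $g(s)\ge\int g(y^n)\,dq(y|s,a)$. Since $\liminf_ng(y^n)\ge g^-(y)$, Fatou's lemma gives (W2).

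For (W3), first reach the dominating distribution. Use Theorem B to draw a fictitious state in $Y$ below the true state, and then imitate $\sigma$. The average reward is at least $\gamma$ almost surely.

Lemmas 2 and 3 give $v\le g^-\le g$, and (4) gives $g\le v$.

Finally, take a policy that is $\eta/2$-optimal for $g(s)$. By Fubini's theorem, the outcome of its randomizing device can be fixed without lowering its payoff. The argument for (4), applied to this policy, shows that its discounted and finite-horizon payoffs have lower limits at least $v(s)-\eta/2$. □

### 5.2 Deterministic Problems

Suppose that $q(\cdot|s,a)$ is the point mass at $f(s,a)$. A ***plan*** is a sequence $(s_t,a_t)$ with $s_{t+1}=f(s_t,a_t)$.

**Theorem 3:** *Suppose the problem is deterministic and satisfies Assumptions 3 and 4 and Condition I. Then $v$ takes only finitely many values above any positive level. Moreover, for each $s$ with $v(s)>0$ there is a constant $C$ with the following properties.*

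*(i) Every plan from $s$ satisfies $\sum_{t<T}r_t\le Tv(s)+C$ for all $T$.*

*(ii) $|v_\delta(s)-v(s)|\le C(1-\delta)$ for all $\delta$.*

*(iii) Every coordinatewise limit of $\delta_n$-optimal plans from $s$, where $\delta_n\to1$, satisfies $\sum_{t<T}r_t\ge Tv(s)-2C$ for all $T$. In particular, it is optimal for the long-run average.*

**Proof:** See Appendix III. □

Section 7.1 shows that (iii) has no counterpart for stochastic problems.

## 6. Parametric Continuity

Let $r$ and $q$ depend on a parameter $\varphi$ in a metric space $\Phi$. Assume that $r$ is continuous and $q$ weakly continuous on $S\times A\times\Phi$. By Theorem 1 of DMS, the normalized value $v(s,\varphi,\delta)$ is then continuous on $S\times\Phi\times[0,1)$. We write $v(s,\varphi,1)$ for its limit as $\delta\to1$.

**Theorem 4:** *Suppose Assumption 2 and Conditions M and R hold for each $\varphi$.*

*(i) If $\Phi$ is complete, then $v$ is jointly continuous at $(s,\varphi,1)$ for all $(s,\varphi)$ in a dense $G_\delta$ subset of $S\times\Phi$.*

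*(ii) Let $\Phi$ be an open interval, with $r$ non-decreasing and $q$ stochastically non-decreasing in $\varphi$. Then for each $s$, $v(s,\cdot,\cdot)$ is continuous at $(\varphi,1)$ for all but countably many $\varphi$.*

*(iii) If each problem satisfies the hypotheses of Theorem 3, then $v$ is lsc on all of $S\times\Phi\times[0,1]$.*

**Proof.** (i) Let $F_{nk}$ be the set of $(s,\varphi)$ at which $v(s,\varphi,\cdot)$ oscillates by at most $1/k$ on $[1-1/n,1)$. These sets are closed, and by Theorem 1 they cover $S\times\Phi$ for each $k$. By Baire's theorem, $\bigcap_k\bigcup_n\operatorname{int}F_{nk}$ is a dense $G_\delta$. On $F_{nk}\times[1-1/n,1]$, the function $v$ is within $1/k$ of the continuous function $v(\cdot,\cdot,1-1/n)$. So $v$ is continuous at $(s,\varphi,1)$ for each $(s,\varphi)$ in that $G_\delta$.

(ii) Let $\varphi<\varphi'$. By Condition M, the Bellman operator at $\varphi$ maps $v(\cdot,\varphi',\delta)$ to a function no larger. Iterating gives $v(\cdot,\varphi,\delta)\le v(\cdot,\varphi',\delta)$. Hence $v(s,\cdot,1)$ is monotone, and is continuous off a countable set.

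For $\varphi'$ within $\varepsilon$ of $\varphi$, the number $v(s,\varphi',\delta)$ lies between $v(s,\varphi-\varepsilon,\delta)$ and $v(s,\varphi+\varepsilon,\delta)$. At a continuity point $\varphi$, let $\delta\to1$ and then $\varepsilon\to0$.

(iii) See Appendix III. □

Example 1, with $\varphi=\theta$, shows that the exceptional sets in (i) and (ii) can be non-empty.

## 7. Illustrations

In each model below the stock is bounded, and rewards can be rescaled to meet Assumption 2.

### 7.1 Aggregative Growth Models

A stock $s\in[0,K]$ is divided into investment $x=as$ and consumption $(1-a)s$, where $a\in[0,1]$. Utility $u$ is continuous and non-decreasing, with $u(0)=0$. The next stock has a law $q(\cdot|x)$ that is weakly continuous and stochastically non-decreasing in $x$. This is the model of section 7.3 of DMS, and Assumptions 3 and 4 hold in it.

A positive reward requires $x<s$. From the stock $x$, investing everything produces the same law $q(\cdot|x)$. So every ergodic regime with positive mean reward is slack in the sense of (b), and ***Theorems 1 and 2*** apply with no further hypothesis. The model may have any number of poverty traps, extinction may be possible, and shocks may be discrete, singular or absent.

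Exact optimality can fail even here, as it does in the finite-state examples of Bather (1973). Let $K=6$ and $u(c)=c$. With probability $\min\{1,\max\{x-1,0\}\}$ the stock jumps to $3+x/2$. Otherwise it moves to $\min\{2x,(1+x)/2\}$. This law is strictly increasing in $x$, so Condition I holds.

Expected net output never exceeds 2. After a jump, the average reward 2 can be secured by always investing $x=2$. Without a jump, the best average is $1/3$, obtained by investing $x=1/3$.

From $s=3/2$, the largest probability of ever jumping is $p=1-\prod_{t\ge1}(1-2^{-t})<1$. Accumulating for a long time and then giving up shows that $v(3/2)=2p+(1-p)/3$. To attain this value, a policy must jump with probability $p$, and so must consume nothing before a jump. It then earns zero if no jump occurs. Hence no policy is optimal for the long-run average.

### 7.2 Multisector Growth Models

Now let $s\in[0,K]^m$. The planner chooses investment $x_i=a_is_i$, with $a\in[0,1]^m$, and a technique $b$ from a compact metric space. The reward is $u(s-x)$, where $u$ is continuous and non-decreasing with $u(0)=0$. The law $q(\cdot|x,b)$ of the next stock is weakly continuous, and stochastically non-decreasing in $x$. Either of the following makes ***Theorems 1 and 2*** apply.

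(i) *All goods are essential in consumption:* $u(c)=0$ unless $c\gg0$. A positive reward then requires $x\ll s$, and (b) holds as before.

(ii) *Investment is productive:* whenever $x\le x'$ and $x\ne x'$, each $b$ admits a $b'$ such that $q(\cdot|x',b')$ dominates $q(\cdot|x,b)$ and has a support point strictly above one of $q(\cdot|x,b)$. Taking $x'=s$ shows that every pair with positive reward is improvable, so Condition I holds.

The requirement in (ii) can be waived at any $x'$ that surely yields zero output under every technique, as when an essential input is missing. The origin is then absorbing, and no regime gives mass to other states that lead surely to it.

If (ii) holds and the technology is deterministic, ***Theorem 3*** applies as well. Good programs then exist from every stock with $v(s)>0$, and every limit of discounted optimal programs from such a stock is good. No convexity is required.

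### 7.3 Renewable Resources

In a model of the type studied by Reed (1974), a stock $s\in[0,K]$ is harvested down to $x=as$. The profit is $\int_x^sp(z)\,dz$, where the unit profit $p$ is continuous and non-decreasing, and may be negative at low stocks. Recruitment $q(\cdot|x)$ is as in section 7.1. Not harvesting secures zero.

Assumption 3 can fail here, but Condition M holds. Let $z_0$ be the least stock at which $p\ge0$, or $K$ if there is none. Given $x\le s\le s'$, put $x'=\max\{x,\min\{s',z_0\}\}$. This choice is feasible at $s'$, leaves at least as much stock as $x$, and earns $\int_x^{s'}\max\{p,0\}\ge\int_x^sp$. The Bellman operator therefore preserves monotonicity.

A positive profit requires $x<s$, so (b) holds and ***Theorem 1*** applies, with or without a critical stock.

## Appendix I

All spaces in this appendix are compact metric. Besides the results below, we use the fact that $\lambda\mapsto\int f\,d\lambda$ is lsc (usc) under weak convergence when $f$ is bounded and lsc (usc).

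**Theorem A.** (See Hernández-Lerma and Lasserre, 2003.) *Every invariant probability of a Markov kernel is a mixture of ergodic invariant probabilities. If $\lambda$ is ergodic and $f$ is bounded and Borel, then from $\lambda$-almost every initial point the time averages of $f$ converge almost surely to $\int f\,d\lambda$.*

We apply this to the kernel $q(ds'|s,a)\sigma(da'|s')$ on $S\times A$, whose invariant probabilities are regimes.

**Theorem B.** (Strassen, 1965.) *A probability $\lambda'$ on $S$ dominates $\lambda$ if and only if some probability on $\{(x,y):x\le y\}$ has marginals $\lambda$ and $\lambda'$. In particular, dominance is preserved under weak limits.*

**Theorem C.** (See Bertsekas and Shreve, 1978, Chapter 7.) *A compact subset of $X\times Z$ admits a Borel selection over its projection on $X$, and hence so does a σ-compact subset. A Borel family of probabilities on $X\times Z$ has conditional laws, given the second coordinate, that are jointly Borel in the index and that coordinate.*

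## Appendix II

### II.1 Convergence of the Finite-Horizon Values

Fix $\eta>0$. By Lemma 2 with $h=v$, there is a constant $H\ge0$ such that $Tv^T(x)\le T(v(x)+\eta)+H$ for all $T$ and $x$. In particular, $\limsup_Tv^T\le v$.

Fix $s$ and $T$, and follow a $\delta$-optimal policy from $s$ with $\delta=1-1/T$. Put $B_k=\sum_{t<k}(Er_t-v(s)-\eta)$. Since $Ev(s_j)\le v(s)$, we have $B_k\le B_j+H$ whenever $j\le k$. In (3), use this with $j=0$ for $k<T$, and with $j=T$ for $k\ge T$. The result is
$$T\,[v_\delta(s)-v(s)-\eta]\le H+\delta^{T-1}B_T.$$
As $T\to\infty$, $v_\delta(s)\to v(s)$ and $\delta^{T-1}\to1/e$. So $\liminf_TB_T/T\ge-e\eta$, and $\liminf_Tv^T(s)\ge v(s)-(e-1)\eta$. Now let $\eta\to0$. □

### II.2 Proof of Theorem 1(ii)

Let the occupation measures $\mu_n$ converge to $\mu$. As in Lemma 2, $\mu$ is a regime. By Lemma 3 and the fact that $v$ is lsc and excessive,
$$v(s)=\int r\,d\mu\le\int v\,d\mu\le\liminf_n\int v\,d\mu_n\le v(s).$$
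On each ergodic component, $v$ is almost everywhere equal to a constant that is at least $\gamma$. Equality in the display forces this constant to equal $\gamma$ for almost every component. □

### II.3 Proof of Theorem 1(iii)

Fix $s$. Choose $x_n\to s$ with $v(x_n)\to v^+(s)$, and then $\delta_n\to1$ with $v_{\delta_n}(x_n)\to v^+(s)$. Let $a_n$ attain the maximum in (2) at $(x_n,\delta_n)$. Passing to a subsequence, assume $a_n\to a$. The uniform upper bound in part (i) gives $v_{\delta_n}(x_n)\le Pv^+(x_n,a_n)+o(1)$. Since $Pv^+$ is usc, $v^+(s)\le Pv^+(s,a)$.

The function $J=v^+-v$ is usc and non-negative. Since $v$ is excessive, we have shown that each $s$ has an action $a$ with $PJ(s,a)\ge J(s)$. Let $D$ be the compact set on which $J$ attains its maximum. For $s\in D$, that action satisfies $q(D|s,a)=1$.

The pairs with $s\in D$ and $q(D|s,a)=1$ form a compact set, so Theorem C gives a policy that stays in $D$. A limit of its occupation measures is a regime carried by $D\times A$. Hence there is also an ergodic regime carried by $D\times A$.

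On $D$, the lsc function $v$ equals the usc function $v^+-\max J$, so its restriction to $D$ is continuous. By (E2), $v$ is therefore constant on the support of the state distribution of this regime. Take $x\ll y$ in that support. By (1), $v^+(x)\le v(y)=v(x)$. Thus $\max J=0$, and $v$ is continuous.

Finally, non-decreasing functions that converge pointwise on a box to a continuous limit converge uniformly, by comparison with their values on a fine grid. □

## Appendix III

### III.1 Proof of Theorem 3

The improvable pairs form the open set
$$U=\{(s,a):f(s,a)\ll f(s,a')\text{ for some }a'\}.$$
Fix $\eta>0$.

***Step 1: Finitely many checkpoints.*** Take increasing compact sets $K_n\subset U$ whose interiors cover $U$. Suppose that for every $n$ some plan segment of length $n$ avoids $K_n$ and earns more than $\eta n/2$. A weak limit point of the empirical distributions of these segments is then a regime with mean reward at least $\eta/2$ and no mass on $U$. This contradicts Condition I.

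So there is an integer $L$ for which no such segment exists. Cutting into blocks of length $L$, we see that
$$\text{a segment of length }\ell\text{ that avoids }K_L\text{ earns at most }\eta\ell/2+L.\tag{5}$$
By compactness, $K_L$ is covered by open sets $U_1,\dots,U_N$, with associated states $b_i$ and actions $\alpha_i$, such that
$$f(s,a)\ll b_i\ll f(s,\alpha_i)\qquad\text{for all }(s,a)\in U_i.\tag{6}$$
If a plan is in $U_i$ at date $t$, then, since $v$ is non-decreasing and excessive,
$$v(s_{t+1})\le v(b_i)\le v(s_t).\tag{7}$$

***Step 2: Loops.*** Suppose a plan is in $U_i$ at two dates $t<t'$. Start from any state at least $b_i$, and use the $t'-t$ actions $a_{t+1},\dots,a_{t'-1},\alpha_i$. By (6) and monotonicity, these actions earn at least $\sum_{t<k<t'}r_k-1$ and end strictly above $b_i$. This loop can be repeated forever, so
$$\sum_{t<k<t'}r_k-1\le(t'-t)\,v(b_i).\tag{8}$$

***Step 3: The upper bound.*** Let $c\ge\eta$, and consider the first $T$ dates of a plan with $v(s_0)\le c$. Call $\sum(r_k-c)$ over an interval of dates its excess.

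Take the first date at which the plan is in some $U_i$, and the last date before $T$ at which it is in that same $U_i$. By (7) and (8), the excess on this interval, endpoints included, is at most 3. Repeat the construction on the later dates. No index is used twice, so at most $N$ intervals result. The remaining dates form at most $N+1$ gaps, and by (5) each gap has excess at most $L$. Hence
$$\sum_{t<T}(r_t-c)\le C_0:=3N+(N+1)L.\tag{9}$$

***Step 4: A plan with bounded loss.*** Let $c=v(s)\ge\eta$. By Theorem 2, for each $n$ some plan from $s$ has lower average reward greater than $c-1/n$. Its partial sums of $r_t-c+1/n$ tend to infinity, so they attain their minimum at some date $t_n$. From $t_n$ onward, the plan therefore earns at least $T(c-1/n)$ over its next $T$ dates, for every $T$.

A subsequence of these shifted plans converges coordinatewise to a plan $(\hat s_t,\hat a_t)$ with $\sum_{t<T}(\hat r_t-c)\ge0$ for all $T$. By (5), this limit plan lies in some $U_i$ at some date $\tau$. Since $U_i$ is open, one of the original plans lies in $U_i$ at date $t_n+\tau$.

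Follow that original plan from $s$, but play $\alpha_i$ at date $t_n+\tau$. By (6), the resulting state is above $b_i$, and hence above $\hat s_{\tau+1}$. Then use the actions $\hat a_{\tau+1},\hat a_{\tau+2},\dots$. They earn at least $\hat r_{\tau+1},\hat r_{\tau+2},\dots$, and $\sum_{\tau<t<T}(\hat r_t-c)\ge-(\tau+1)$. So this plan satisfies
$$\sum_{t<T}(r_t-c)\ge-C_1\qquad\text{for all }T,\tag{10}$$
for some constant $C_1$.

***Step 5: Conclusion.*** Every tail of the plan in (10) has average reward $c$, and $v$ is excessive, so $v(s_t)=c$ at all dates. By (5) the plan enters some $U_i$, and then (7) gives $c=v(b_i)$. Thus $v$ takes at most $N$ values in $[\eta,1]$.

Put $C=\max\{C_0,C_1\}$. Part (i) is (9), and part (ii) follows from (3), (9) and (10).

For part (iii), take a $\delta$-optimal plan from $s$. Apply (3) and (9) to its tail from date $T$, which is legitimate because $v(s_T)\le c$. Together with part (ii), this gives
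$$-C\le\sum_{t\ge0}\delta^t(r_t-c)\le\sum_{t<T}\delta^t(r_t-c)+C.$$
Now hold $T$ fixed and pass to the limit along $\delta_n$. □

### III.2 Proof of Theorem 4(iii)

Only points $(s,\varphi,1)$ need attention. Since $v\ge0$, we may assume $c=v(s,\varphi,1)>0$. Fix $\varepsilon>0$.

By (5), the plan in (10) visits some $U_i$ infinitely often. Stopping at its first visit and playing $\alpha_i$ gives a finite sequence of actions that leads from $s$ to a state strictly above $b_i$. Step 2, applied to the first visit and a much later one, gives a loop that starts at $b_i$, ends strictly above $b_i$, and has average reward greater than $c-\varepsilon$.

These are finitely many strict inequalities, so they persist for all $(s',\varphi')$ near $(s,\varphi)$. By Assumptions 3 and 4 at $\varphi'$, the loop can be repeated forever, and each repetition earns at least as much as it does when started from $b_i$. By (3), there is then a constant $C'$ such that
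$$v(s',\varphi',\delta)\ge c-\varepsilon-C'(1-\delta)$$
for all such $(s',\varphi')$ and all $\delta\le1$. Since $\varepsilon$ is arbitrary, $v$ is lsc at $(s,\varphi,1)$. □
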